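# The Exact Price of Pairwise and $k$-wise Ranking Losses for Welfare Maximization in Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much welfare an ad auction can be guaranteed when its click-through rate (CTR) models are trained with losses that examine $k$ ads at a time. Existing guarantees for pairwise losses are informative only when the model class ranks nearly all pairs correctly. We drop this requirement, let the loss be redesigned adaptively, and compete with the best model in the class. For every $k$, every number of ads, and all position multipliers, we find the optimal guarantee and attain it with a truthful mechanism. With one slot, the click value missed by the mechanism is at most
$$1+\frac{1}{\lfloor (k+1)^2/4\rfloor-1}=2,\ \tfrac43,\ \tfrac65,\ \tfrac98,\ \dots\qquad(k=2,3,4,5,\dots)$$
times that missed by the best model, up to an arbitrarily small additive error and regardless of the number of ads. No black-box method does better without exponentially many training calls. For categorical features, the construction gives a polynomial-time approximation scheme that needs no training oracle.

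## 1 Introduction

An advertising platform ranks the ads competing for an impression by the product of the cost-per-click bid and the predicted click-through rate (CTR). The welfare of the auction therefore depends on the CTR model only through the ranking it induces. Welfare is a function of all $n$ competing ads at once, whereas the losses used for training usually involve one or two ads at a time.

Lyu, Feng, Robertson and Koyejo (2023) connected the two. They bounded the loss in welfare by the excess risk of a pairwise ranking loss, reduced many slots to one slot, and proposed letting a teacher model weight the pairs. Their analysis assumes that the model class contains the true CTR function. In that case the logistic loss is also consistent for welfare, so the choice of loss matters most when the assumption fails. A model may then pick excellent winners and still order the losers badly, and its pairwise risk says little about its welfare.

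This leaves open whether welfare maximization reduces to pairwise ranking for imperfect models, and whether teachers or larger groups of ads help. We answer both questions exactly. The answer is governed by a moment problem for the rank of a clicked ad.

**Our Contributions.**

- We characterize the welfare obtainable from $k$-wise losses for all $n$, $k$ and position multipliers. A truthful mechanism attains the bound (Theorem 3.1). No adaptive sequence of subexponentially many $k$-wise losses improves on it, even if each loss is minimized exactly (Theorem 3.2).
- We evaluate the bound for one slot. Pairwise losses cost a factor of exactly $2$ in missed value, and $k$-wise losses cost about $1+4/k^2$, independently of $n$ (Theorem 3.3). With many slots the gap is of order $1/k$ instead (Proposition 3.4).
- We show that combining trained models is necessary. Each individual model can have almost no welfare (Proposition 3.5).
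- For categorical features we obtain an approximation scheme without any oracle, including for adversarial sequences of auctions (Corollary 4.3).

### 1.1 Related Works

The closest work falls into three groups.

**Losses for CTR Prediction.** Chapelle (2015), Hummel and McAfee (2017) and Vasile et al. (2017) derive pointwise losses from a given distribution of competing bids. Lyu et al. (2023) remove that input but assume realizability. McMahan and Muralidharan (2012) show that finding the welfare-maximizing table of predictions is NP-hard.

**Reductions to Small Comparisons.** Ailon and Mohri (2008) reduce ranking to pairwise classification, and Beygelzimer et al. (2009) do the same for multiclass prediction. These reductions bound regret by pairwise regret against the unrestricted optimum. That quantity need not be small for any model in a misspecified class.

Competing with the best fixed ranking is also the sleeping experts problem of Kleinberg et al. (2010), for which Kanade and Steinke (2014) give evidence of hardness. When exactly one of the $n$ available actions is correct, Emamjomeh-Zadeh et al. (2021) efficiently obtain an approximation ratio of $O(\log n)$. Corollary 4.3 gives the ratio $1+\eta$ for any fixed $\eta>0$, with an additive term that grows as the square root of the horizon.

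**Local Information and Moments.** Linial and Nisan (1990) showed that intersections of about $\sqrt n$ events are needed to estimate the probability of a union of $n$ events. Chierichetti et al. (2024) proved the analogous threshold for recovering the winner of a random ranking from small slates. Our mechanism avoids this dependence on $n$ because it uses only upper bounds on winning probabilities and never estimates them.

Benjamini et al. (2012) applied the classical moment problem to limited independence. The constant $\lfloor (k+1)^2/4\rfloor$ comes from an inequality of Lukács (Szegő, 1975, §7.72). We also use projection-free online learning, as in Hazan and Kale (2012), and a Ramsey argument in the style of Moran et al. (1985).

## 2 Models and Preliminaries

An auction has $n\ge2$ ads. Ad $i$ has features $x_i$, a bid $b_i$ from a set of $B$ price levels in $(0,1]$, and an indicator $y_i\in\{0,1\}$ of whether it would be clicked in the first slot. The position multipliers are $1=\alpha_1\ge\dots\ge\alpha_n\ge0$, with $\alpha_r=0$ beyond the last slot. Auctions $(x,b,y)$ are drawn independently from an arbitrary distribution. As in Lyu et al. (2023), the training data contain $y_i$ for all ads.

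A model $f\in\mathcal H$ maps features to $[0,1]$. It ranks ads by $b_if(x_i)$, breaking ties by index. Let $r_f(i)$ be the rank of ad $i$, and put
$$\mathrm{Welfare}_f=\mathbb E\sum_i b_iy_i\alpha_{r_f(i)},\qquad \mathrm{OPT}=\sup_{f\in\mathcal H}\mathrm{Welfare}_f,\qquad V=\mathbb E\sum_i b_iy_i .$$
We assume $V>0$. We call $V$ minus the welfare the *missed value*. When all bids equal one, there is one slot, and one ad is clicked, the missed value is the top-1 error.

A *mechanism* maps $(x,b)$ to a lottery over assignments of ads to slots, and may leave slots empty. If $q_i(x,b)$ is the expected multiplier of ad $i$, its welfare is $\mathbb E\sum_i b_iy_iq_i$. If each $q_i$ is nondecreasing in $b_i$, the per-click prices of Myerson (1981) make the mechanism truthful in expectation. We call such a mechanism *truthful*.

**Definition 2.1 ($k$-wise Learner).** Let $k\ge2$. A *$k$-wise loss* is a finite sum of terms, each an arbitrary real function of the predictions $f(x_i)$ on at most $k$ ads of one auction. A *$k$-wise learner* receives a sample of auctions and accesses $\mathcal H$ only through an oracle that returns an exact minimizer of any submitted $k$-wise loss. It may evaluate the returned models anywhere, choose later losses using everything it has seen, and output any mechanism.

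The definition covers the logistic loss, pairwise losses with any surrogate, and weights or labels supplied by previously trained teachers.

**Example 2.2.** Take one slot, unit bids and one clicked ad. One model orders the ads at random. Another puts the clicked ad first or last with equal probability and orders the rest at random. Both rank the clicked ad above any given competitor half of the time. Their welfares are $1/n$ and $1/2$.

### 2.1 Welfare and the Moments of a Rank

The two models in the example give the clicked ad the same mean rank. Comparisons among $k$ ads reveal the first $k-1$ moments of this rank. For $m\in[n]$ define
$$A_m=\frac1m\sum_{r=1}^m\alpha_r,\qquad P_m=\max_R\ \mathbb E[\alpha_R],\tag{1}$$
where $R$ ranges over random variables on $[m]$ whose first $k-1$ moments equal those of the uniform law. Thus $A_m$ is the multiplier that random ordering gives to each of $m$ ads. The number $P_m$ is the largest expected multiplier consistent with the same moments.

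By linear programming duality, there is a polynomial $Q_m$ of degree less than $k$ with
$$Q_m(r)\ge\alpha_r\quad(r\in[m]),\qquad \frac1m\sum_{r=1}^mQ_m(r)=P_m .\tag{2}$$

Our results are stated through the lower convex envelope of the points $(P_m,A_m)$. For $\theta\le1$ let
$$\Psi(\theta)=\min\Big\{\sum_m\lambda_mA_m:\ \lambda\text{ a distribution on }[n],\ \sum_m\lambda_mP_m\ge\theta\Big\}.\tag{3}$$
This is well defined because $P_1=1$. Call $(\rho,c)$ *admissible* if $\rho\ge0$ and $\rho P_m-c\le A_m$ for all $m$. The function $\Psi$ is the maximum of at most $n$ admissible lines $\theta\mapsto\rho\theta-c$, each passing through one of the points. We call these lines its *pieces*.

## 3 Optimal Welfare Guarantees for $k$-wise Losses

The positive result needs only a special kind of loss. A *sub-auction* is a list of at most $k$ feature–bid pairs, and a *rule* picks one winner in every sub-auction. Each model induces a rule.

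Given weights on the ads of finitely many sub-auctions, an *oracle for a class $\mathcal G$ of rules* returns a rule that maximizes the total weight of the winners. If $\mathcal G$ consists of the rules induced by $\mathcal H$, this is the minimization of a $k$-wise loss. For $k=2$ it is the pairwise indicator loss of Lyu et al. (2023), with adjustable weights and bids.

**Theorem 3.1 (Achievability).** *Let $\mathcal G$ be a finite class of rules containing those induced by $\mathcal H$, and let $\epsilon,\zeta\in(0,1)$. Given an oracle for $\mathcal G$, one can compute a truthful mechanism that, with probability at least $1-\zeta$, has welfare at least*
$$V\,\Psi\Big(\frac{\mathrm{OPT}-\epsilon}{V}\Big)-\epsilon .$$
*The number of oracle calls is $\mathrm{poly}(n^k,B,1/\epsilon)$. The sample size and the running time are polynomial in these quantities and in $\log(|\mathcal G|/\zeta)$.*

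Section 4 describes the mechanism, and Appendix A.1 contains the proof. The next theorem shows that $\Psi$ cannot be improved, even with arbitrary $k$-wise losses and arbitrarily large samples.

**Theorem 3.2 (Optimality).** *Fix $n,k,\alpha$, a number $\theta\in[0,1]$, and $\epsilon>0$. There is $\kappa>0$ such that the following holds for all large $M$ and all $N$. For every $k$-wise learner that uses $N$ auctions and at most $M^\kappa$ oracle calls, there are a class of at most $M+1$ models, a distribution and a valid oracle such that*
$$V=1,\qquad \mathrm{OPT}\ge\theta-\epsilon,\qquad \mathbb E[\text{welfare of the learner}]\le\Psi(\theta)+\epsilon .$$
*In this instance all bids equal one, and each click is determined by the ad's own features.*

The proof is in Appendix A.2. The obstruction is not statistical. Maximizing empirical welfare over whole auctions comes within $\epsilon$ of $\mathrm{OPT}$ on these instances with $O(\epsilon^{-2}\log M)$ samples. Beating $\Psi$ with $k$-wise losses takes a number of calls exponential in $\log M$.

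### 3.1 Single-slot Auctions

Let $C_k=\lfloor(k+1)^2/4\rfloor$.

**Theorem 3.3.** *With one slot, for every $n$ and every $\theta\le1$,*
$$\Psi(\theta)\ \ge\ \theta-\frac{1-\theta}{C_k-1}.$$
*As $n\to\infty$, $\Psi(\theta)$ converges to the positive part of the right-hand side.*

The proof is in Appendix A.3. Hence the welfare $W$ of the mechanism in Theorem 3.1 satisfies
$$V-W\le\frac{C_k}{C_k-1}\,(V-\mathrm{OPT})+3\epsilon,\tag{4}$$
and by Theorem 3.2 no smaller factor holds for all $n$.

Equivalently, in large auctions $k$-wise losses guarantee exactly the fraction
$$\Big(1-\frac{V/\mathrm{OPT}-1}{C_k-1}\Big)_+$$
of the best model's welfare. The required group size therefore scales as $\sqrt{V/\mathrm{OPT}}$, however many ads compete. Pairwise losses guarantee a positive fraction precisely when the best model captures more than half of the click value.

### 3.2 Multi-slot Auctions

Under realizability, many slots are no harder than one (Lyu et al., 2023). This fails for imperfect models.

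**Proposition 3.4.** *The supremum of $\theta-\Psi(\theta)$ over $n$ and $\theta\in[0,1]$ equals $1/C_k=\Theta(k^{-2})$ for one slot. The supremum over all position multipliers as well is $\Theta(k^{-1})$.*

The proof is in Appendix A.4. For a concrete case, take $k=2$, $K$ identical slots and $n=2K-1$. The constant rank $R=K$ has the uniform mean, so $\Psi(1)\le K/(2K-1)$. Pairwise losses can then lose almost half of the welfare even when some model shows every clicked ad.

### 3.3 Failure of Deploying a Single Trained Model

Our mechanism combines the comparisons made by several trained models. Selecting one of these models, even at random, is not enough.

**Proposition 3.5.** *For every $k$ and $\epsilon>0$ there are $n$ and $\kappa>0$ with the following property. For every learner as in Theorem 3.2, there is a single-slot instance with $V=1$ and $\mathrm{OPT}\ge1-\epsilon$ on which, with probability at least $1-\epsilon$, every model returned by the oracle has welfare at most $\epsilon$.*

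The proof is in Appendix A.5.

## 4 Choosing Sub-auctions with a Teacher Model

Our teacher is a mixture $z$ of rules. Fix the features of an auction. For $I\subseteq[n]$ with $1\le|I|\le k$, let $z_b(i\mid I)$ be the probability that the teacher picks $i$ among the ads in $I$ at bids $b$. The ads are listed in index order.

An ad of rank $r$ among $m$ ads wins $\binom{m-r}{j}$ of their sub-auctions of size $j+1$. We therefore expand
$$Q_m(r)=\sum_{0\le j<\min(k,m)}a_{m,j}\binom{m-r}{j},\qquad r\in[m].$$
For $i\in S\subseteq[n]$ define the *certificate*
$$U_i(S,b;z)=\sum_{I:\ i\in I\subseteq S,\ |I|\le k}a_{|S|,|I|-1}\;z_b(i\mid I).\tag{5}$$
We write $U_i(S,b;f)$ when $z$ is the rule induced by $f$.

**Lemma 4.1.** *Let $|S|=m$.*

*(a) For every mixture $z$, $\ \sum_{i\in S}U_i(S,b;z)=mP_m$.*

*(b) For every model $f$, every $i\in S$ and every bid $\beta\ge b_i$, we have $U_i(S,(\beta,b_{-i});f)\ge\alpha_{r_f(i)}$. Here the rank is taken in the full auction at bids $b$.*

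*(c) $|a_{m,j}|\le2^kn$.*

By (b), a certificate is an upper bound on what a model gives an ad. By (a), the certificates of a set cannot all be large. The mechanism uses (a) to lower the amounts promised to the ads until they fit into the slots.

**The mechanism $q^z$.** Fix an admissible pair $(\rho,c)$ and $\delta\in(0,1]$. At bids $b$, compute promises $u_i(b)$ and sets $S_i(b)$ as follows, breaking ties by index.

1. Start with $S_i=\{i\}$ and $u_i=\rho-c$.
2. Find the least $m$ for which the $m$ largest numbers $(u_i)_+$ sum to more than $mA_m+\delta$. If there is none, stop.
3. Let $S$ consist of those $m$ ads. For each $i\in S$ with $\rho U_i(S,b;z)-c<u_i$, replace $u_i$ by this smaller value and set $S_i=S$. Return to step 2.

The expected multiplier of ad $i$ is
$$q^z_i(b)=\frac1{1+\delta}\ \min_{\beta\ge b_i}\big(u_i(\beta,b_{-i})\big)_+ ,\tag{6}$$
where $\beta$ ranges over the price levels. Let $b^{i}=(\beta,b_{-i})$ attain this minimum.

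**Lemma 4.2.** *Equation (6) defines a feasible, truthful mechanism that is computable in time $\mathrm{poly}(n^k,B,1/\delta)$ given access to $z$. It satisfies*
$$q_i^z(b)\ge\rho\,U_i(S_i(b^i),b^i;z)-c-\delta .$$

Both lemmas are proved in Appendix A.1.

### 4.1 Weighting the Student's Loss

Given the clicks, the teacher defines a linear reward for a student $z'$:
$$\gamma_z(z')=\sum_i b_iy_i\,U_i(S_i(b^i),b^i;z').\tag{7}$$
The sets and the raised bids in (7) are those computed for $z$. The reward is a weighted count of wins in sub-auctions, so the oracle can optimize it. Since $b_iy_i\ge0$, the two lemmas give
$$\gamma_z(f)\ge\sum_ib_iy_i\alpha_{r_f(i)},\qquad \sum_ib_iy_iq_i^z\ \ge\ \rho\,\gamma_z(z)-c\sum_ib_iy_i-n\delta .\tag{8}$$
It remains to find a teacher that earns about $\mathrm{OPT}$ under its own reward. We do this by no-regret learning.

### 4.2 Removing the Oracle for Categorical Features

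Lemma 4.1(a) does not require the winners of different sub-auctions to be consistent with any ranking. Each sub-auction can therefore be learned separately.

**Corollary 4.3.** *Suppose there is one slot, the features take $d$ values, and $\mathcal H$ contains all tables of predictions. Let $\eta\in(0,1)$ and $\Lambda=(ndB)^{O(1/\sqrt\eta)}$.*

*(a) In time $\Lambda\cdot\mathrm{poly}(1/\epsilon,\log(1/\zeta))$ one can learn a truthful mechanism whose missed value is at most $(1+\eta)(V-\mathrm{OPT})+\epsilon$, with probability at least $1-\zeta$.*

*(b) Consider any sequence of $T$ auctions, with all clicks revealed after each round. There is an online algorithm with running time $\Lambda\cdot\mathrm{poly}(T)$ whose expected total missed value is at most $1+\eta$ times that of the best table, plus $\Lambda\sqrt T$.*

The proof is in Appendix A.6. The result is consistent with the NP-hardness of finding the best table, because the output is a mechanism rather than a table.

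## 5 Conclusion and Future Work

Without realizability, welfare maximization reduces to $k$-wise ranking at exactly the cost described by $\Psi$, and truthfulness adds no further cost. Three questions remain. Our lower bound treats the model class as a black box, so structured classes may allow more. It does not cover loss terms that couple ads from different auctions. Finally, we do not know whether the exponent $1/\sqrt\eta$ in Corollary 4.3 is necessary.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

We first prove the two lemmas of Section 4.

*Proof of Lemma 4.1.* (a) The numbers $z_b(i\mid I)$ sum to one over $i\in I$. Using $\binom m{j+1}=\sum_{r=1}^m\binom{m-r}j$, we get
$$\sum_{i\in S}U_i(S,b;z)=\sum_ja_{m,j}\binom m{j+1}=\sum_{r=1}^mQ_m(r)=mP_m .$$

(b) Let $r$ be the rank of $i$ within $S$ when it bids $\beta$. The certificate equals $Q_m(r)\ge\alpha_r$. Deleting competitors and raising the bid can only improve the rank, so $r\le r_f(i)$.

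(c) By (2), $0\le Q_m\le m$ on $[m]$. The coefficient $a_{m,j}$ is the $j$th forward difference of $s\mapsto Q_m(m-s)$ at $0$. Since $j<m$, it is at most $2^jm$ in absolute value. ∎

*Proof of Lemma 4.2.* We have $U_i(\{i\},b;z)=P_1=1$. So $u_i=\rho U_i(S_i,b;z)-c$ holds throughout the procedure. The promises never increase, and they start at $\rho P_1-c\le A_1=1$.

*Termination.* In step 3, the minimality of $m$ implies that all promises in $S$ are positive. Their sum exceeds $mA_m+\delta$. By Lemma 4.1(a), their sum after the update is at most $m(\rho P_m-c)\le mA_m$. Thus either some promise becomes nonpositive, or $\sum_i(u_i)_+$ falls by more than $\delta$. There are at most $n+n/\delta$ updates. Evaluating (6) takes at most $nB$ runs of the procedure.

*Feasibility.* At termination, any $m$ of the numbers $(u_i(b))_+$ sum to at most $mA_m+\delta\le(1+\delta)mA_m$, because $mA_m\ge1$. Taking $\beta=b_i$ in (6) shows that any $m$ coordinates of $q^z(b)$ sum to at most $\alpha_1+\dots+\alpha_m$. A nonnegative vector with this property is the image of $\alpha$ under a doubly substochastic matrix, and such a matrix is a mixture of partial assignments (Marshall et al., 2011, §2.C). Linear programming and the Birkhoff decomposition find this mixture in polynomial time.

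*Truthfulness and the inequality.* Raising $b_i$ shrinks the range of the minimum in (6), so $q_i^z$ is nondecreasing in $b_i$. Finally, $u_+/(1+\delta)\ge u-\delta$ for all $u\le1$. Apply this to $u=u_i(b^i)$. ∎

*Proof of Theorem 3.1.* The rule induced by a model determines its rankings, and $\mathcal G$ is finite. So some $f^*\in\mathcal H$ attains $\mathrm{OPT}$. Draw $N$ auctions, and let hats denote sample averages. Fix a piece $(\rho,c)$ of $\Psi$ and put $\delta=\epsilon/(3n)$.

*Embedding.* Represent a rule by a $0/1$ vector with one coordinate for each sampled auction and each triple $(i,\beta,I)$ with $i\in I$ and $|I|\le k$. The coordinate records whether $i$ wins among $I$ when its bid is changed to $\beta$. There are at most $D=Bn^k$ coordinates per auction. Use the standard inner product divided by $N$.

The convex hull $\mathcal K$ of the vectors of $\mathcal G$ has norms and diameter at most $\sqrt D$. The oracle maximizes linear functions over $\mathcal K$. The sample average of (7) has the form $\langle\Gamma_z,z'\rangle$, and Lemma 4.1(c) gives $\|\Gamma_z\|\le L:=2^kn\sqrt D$.

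*Training.* Let $T=\lceil(12\cdot2^knD/\epsilon)^2\rceil$ and $\tau=\sqrt{D/T}/L$. In round $t=1,\dots,T$, let $z_t^*$ be the projection of $w_t=\tau\sum_{s<t}\Gamma_{z_s}$ onto $\mathcal K$. Compute $z_t$ by $T$ Frank–Wolfe steps on $\frac12\|z-w_t\|^2$, with step sizes $2/(j+2)$ for $j=0,\dots,T-1$. Then $z_t$ is a mixture of $T$ rules with fixed weights.

The objective value of $z_t$ is within $2D/(T+2)$ of the minimum (Jaggi, 2013, Theorem 1). Strong convexity gives $\|z_t-z_t^*\|\le2\sqrt{D/T}$. The points $z_t^*$ are the iterates of follow-the-regularized-leader. For any sequence of reward vectors of norm at most $L$, their regret is at most $D/(2\tau)+\tau TL^2$ (Shalev-Shwartz, 2012, §2.5). Therefore
$$\frac1T\sum_t\langle\Gamma_{z_t},z_t\rangle\ \ge\ \frac1T\sum_t\langle\Gamma_{z_t},f^*\rangle-4L\sqrt{D/T}\ \ge\ \widehat{\mathrm{Welfare}}_{f^*}-\frac\epsilon3 ,$$
where the last step uses the first inequality of (8). By the second inequality of (8), some $q^{z_t}$ has sample welfare at least
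$$\rho\big(\widehat{\mathrm{Welfare}}_{f^*}-\epsilon/3\big)-c\hat V-\epsilon/3 .\tag{9}$$
Repeat this for every piece, and output the mechanism with the largest sample welfare. It satisfies (9) for all pieces at once. The total number of oracle calls is $O(nT^2)$.

*Generalization.* The output belongs to a family of at most $n|\mathcal G|^T$ mechanisms that does not depend on the sample. Welfare and click value lie in $[0,n]$ in each auction. Take
$$N=O\big(n^2\epsilon^{-2}(T\log|\mathcal G|+\log(n/\zeta))\big).$$
By Hoeffding's inequality, with probability at least $1-\zeta$ the sample estimates $V$, $\mathrm{Welfare}_{f^*}$ and the welfares of all these mechanisms to within $\epsilon/3$.

Each piece has $c=\rho P_m-A_m$ for some $m$, so $|c|\le\rho+1$. By (9), the true welfare of the output is at least $\rho(\mathrm{OPT}-\epsilon)-cV-\epsilon$. Taking the maximum over the pieces proves the theorem. ∎

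### A.2 Proof of Theorem 3.2

We hide one good model among random decoys. The first lemma makes the numerical predictions of the good model uninformative on every set of $k$ ads. For a score vector $s$, let $a(s)=\alpha_r$ with $r=|\{j:s_j\ge s_1\}|$. This is the multiplier of ad $1$ if it loses all ties.

**Lemma A.1.** *For every $m\in[n]$ and $\epsilon>0$ there are an integer $J$ and a law $\mu^*$ on $[J]^m$ with two properties.*

*(i) The law $\mu^*$ and its symmetrization $\mu$ over coordinate permutations have the same marginal on every set of at most $k$ coordinates.*

*(ii) $\mathbb E_{\mu^*}a(s)\ge P_m-\epsilon$.*

*Proof.* We first construct a random ordering $\pi$. Give ad $1$ a rank $R$ that attains (1), and order the other ads uniformly at random. Take $j\le\min(k,m)-1$ other ads, and prescribe an order of them and ad $1$ in which $h$ of them precede ad $1$. Given $R=r$, this order has probability
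$$\binom{r-1}h\binom{m-r}{j-h}\Big/\big((m-1)(m-2)\cdots(m-j)\big).$$
This is a polynomial in $r$ of degree less than $k$, so its mean is the same as for uniform $R$. Sets that exclude ad $1$ are uniformly ordered by construction. Hence $\pi$ orders every set of at most $k$ ads uniformly.

Next we pass to scores. Call a function on $[J]^m$ *local* if it is a sum of functions of at most $k$ coordinates. Let $\bar G$ be the average of $G$ over coordinate permutations. Property (i) says that $\mathbb E_{\mu^*}[G-\bar G]=0$ for all local $G$.

Let $P'\le1$ be the maximum of $\mathbb E_{\mu^*}a$ subject to (i). By linear programming duality, there is a local $G$ with $F:=P'+G-\bar G\ge a$. Then $F$ is local, $F\ge0$ and $\bar F\equiv P'$. It follows that $F\le m!$.

For $I\subseteq[m]$, let $s^I$ agree with $s$ on $I$ and equal $1$ elsewhere. Put
$$F_I(s)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}F(s^{I'}).$$
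The function $F_I$ depends only on the coordinates in $I$, and it vanishes for $|I|>k$ by locality. Thus $F=\sum_{|I|\le k}F_I$ with $|F_I|\le2^km!$. This bound does not depend on $J$.

For $j\le\min(k,m)$, color each $j$-subset of $[J]$ by the values of all $F_I$ with $|I|=j$ on all arrangements of that subset, rounded down to multiples of $\epsilon/2^m$. The number of colors is bounded independently of $J$. For large $J$, Ramsey's theorem, applied once for each $j$, gives a set of $m$ scores whose $j$-subsets are monochromatic for every $j$.

On arrangements of these $m$ scores, each rounded $F_I$ depends only on the relative order of the coordinates in $I$. Its mean is therefore the same whether the scores are arranged by $\pi$ or uniformly. Hence
$$P_m=\mathbb E_\pi a\le\mathbb E_\pi F\le\mathbb E_{\rm unif}F+\epsilon=P'+\epsilon .\qquad∎$$

Equal means are not enough against an exact oracle, which could exploit fluctuations. The next lemma compares upper tails.

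**Lemma A.2.** *Let $\mu=\prod_t\mu_t$ and $\mu^*=\prod_t\mu_t^*$ be finite products of laws on finite sets. Suppose that $\operatorname{supp}\mu_t^*\subseteq\operatorname{supp}\mu_t$ and that all atoms of $\mu_t$ have mass at least $p$. Let $F=\sum_tF_t$, where $F_t$ depends only on coordinate $t$ and has the same mean under both laws. Then for every $s$,*
$$\mu(F\ge s)\ \ge\ (p/20)^2\,\mu^*(F\ge s)^{2/p^3}.$$

*Proof.* Assume $\mu^*(F\ge s)=e^{-\ell}>0$. Let $\nu_t$ be the marginals of $\mu^*$ conditioned on this event. Then $\sum_t\mathbb E_{\nu_t}F_t\ge s$ and $\sum_t\mathrm{KL}(\nu_t\|\mu_t^*)\le\ell$. By Pinsker's inequality, the total variation distances $d_t$ between $\nu_t$ and $\mu_t^*$ satisfy $\sum_td_t^2\le\ell/2$.

Define laws $\nu_t'$ as follows.

- If $d_t\le p/2$, let $\nu_t'=\mu_t+\nu_t-\mu_t^*$. Its atoms have mass at least $p/2$, and $1+\chi^2(\nu_t'\|\mu_t)\le1+2d_t^2/p$.
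- If $d_t>p/2$, let $\nu_t'$ be a point mass at a maximizer of $F_t$ on $\operatorname{supp}\mu_t$. Then $1+\chi^2(\nu_t'\|\mu_t)\le1/p$.

In both cases $\mathbb E_{\nu_t'}F_t\ge\mathbb E_{\nu_t}F_t$ and $1+\chi^2(\nu'_t\|\mu_t)\le\exp(4d_t^2/p^3)$. So the product $\nu'$ satisfies $\mathbb E_{\nu'}F\ge s$ and $1+\chi^2(\nu'\|\mu)\le e^{2\ell/p^3}$.

Under $\nu'$, let $Z=F-\mathbb EF$ have variance $\sigma^2$. The square of each centered summand is at most $2/p$ times its variance. Hence $\mathbb EZ^4\le(3+2/p)\sigma^4\le5\sigma^4/p$. If $\sigma>0$, Hölder's inequality gives
$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{\sigma^3}{2\sqrt{\mathbb EZ^4}},\qquad\text{so}\qquad \nu'(Z\ge0)\ge\frac{(\mathbb EZ_+)^2}{\sigma^2}\ge\frac p{20}.$$
If $\sigma=0$, this probability is one. In either case $\nu'(F\ge s)\ge p/20$. By Cauchy–Schwarz, $\nu'(F\ge s)^2\le\mu(F\ge s)\,e^{2\ell/p^3}$, which is the claim. ∎

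**Lemma A.3.** *Fix a distribution on finitely many auctions $t$, with disjoint features and fixed clicks. Draw $M$ decoy models and one planted model independently. Their prediction vectors are independent across auctions, with law $\mu_t$ for a decoy and $\mu_t^*$ for the planted model. Suppose these laws satisfy the support and atom conditions of Lemma A.2 and agree on every set of at most $k$ ads.*

*Let $\kappa=1/(2+2/p^3)$. Run a $k$-wise learner for at most $M^\kappa$ calls against an oracle for the decoys alone. If $M$ is large in terms of $p$ and $\epsilon$, then with probability at least $1-\epsilon$ every answer remains optimal after the planted model is added.*

*Proof.* Condition on the sample and the learner's coins. Put $h=\lfloor M^\kappa\rfloor$ and $\xi=\epsilon/(2h)$. For a submitted loss $-F$, let $s(F)$ be the largest $s$ with $\mu^*(F\ge s)\ge\xi$. Then $\mu^*(F>s(F))<\xi$.

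Group the terms of $F$ by auction. Each group has the same mean under the two laws. By Lemma A.2, an independent decoy has $F\ge s(F)$ with probability at least $\xi'=(p/20)^2\xi^{2/p^3}$.

Fix a sequence of fewer than $h$ decoy indices and give those decoys to the learner as answers. The next query $F$ depends only on them. The probability that no other decoy reaches $s(F)$ is at most $e^{-(M-h)\xi'}$. There are at most $hM^h$ such sequences, while $(M-h)\xi'=\Omega(M^{2\kappa})$. So for large $M$, with probability at least $1-\epsilon/2$, some decoy reaches $s(F)$ for every query of the actual run.

That run is independent of the planted model. The probability that the planted model exceeds $s(F)$ on one of its queries is therefore at most $h\xi=\epsilon/2$. ∎

*Proof of Theorem 3.2.* Let $\lambda$ attain (3). For each $m$, create $N'$ auctions of type $m$, each with probability $\lambda_m/N'$. All ads have distinct features and unit bids. In each auction of type $m$, choose one of the first $m$ ads uniformly and independently, once and for all. This ad is always clicked and the others never are, so $V=1$.

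All models predict zero on the last $n-m$ ads. On the first $m$ ads they predict $s/J$, where $s$ comes from Lemma A.1 with error $\epsilon/2$. Decoys use the law $\mu$. The planted model uses $\mu^*$, with the clicked ad in the role of ad $1$.

Only $n$ decoy laws occur, so their atoms are bounded below by a constant $p$ that does not depend on $M$ or $N'$. Lemma A.3 applies conditionally on the clicks. Let the oracle break ties by index, with the planted model last. For large $M$, the real run then coincides with the decoy-only run with probability at least $1-\epsilon/4$.

The law $\mu$ is symmetric, so the decoys are independent of the clicks. Consider an unsampled auction of type $m$ in the decoy-only run. Given everything the learner has seen, the clicked ad is uniform among $m$ ads. Any mechanism therefore has expected welfare at most $A_m$ there. The sampled auctions have total probability at most $N/N'$. Averaged over the construction, the learner's welfare is at most $\Psi(\theta)+N/N'+\epsilon/4$.

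The planted model has mean welfare at least $\sum_m\lambda_mP_m-\epsilon/2\ge\theta-\epsilon/2$. By the law of large numbers, $\mathrm{OPT}\ge\theta-\epsilon$ with probability tending to one as $N'\to\infty$. For large $N'$, the learner's expected welfare conditional on this event is at most $\Psi(\theta)+\epsilon$. Hence some realization has both properties. ∎

### A.3 Proof of Theorem 3.3

We recall the inequality of Lukács, together with a property of its extremal polynomial.

**Lemma A.4.** *If $Q\ge0$ on $[0,1]$ and $\deg Q<k$, then $Q(0)\le C_k\int_0^1Q$. There is such a polynomial $Q^*$ with $\int_0^1Q^*=1/C_k$ and $Q^*\ge1$ on $(-\infty,0]$.*

*Proof.* Put $w(t)=1$ if $k=2j+1$, and $w(t)=1-t$ if $k=2j+2$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1), $Q=wX^2+Y$, where $\deg X\le j$, $Y\ge0$ on $[0,1]$, and $Y(0)=0$.

The orthonormal polynomials $p_i$ for $w$ on $[0,1]$ are shifted Jacobi polynomials. They satisfy $p_i(0)^2=2i+1$ in the first case and $p_i(0)^2=2i+2$ in the second. In both cases $\sum_{i\le j}p_i(0)^2=C_k$. Cauchy–Schwarz gives $Q(0)=X(0)^2\le C_k\int wX^2\le C_k\int Q$.

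Take $X^*=C_k^{-1}\sum_{i\le j}p_i(0)p_i$ and $Q^*=w\,(X^*)^2$, so that $\int Q^*=1/C_k$. All zeros of $p_i$ lie in $(0,1)$. For $t\le0$ this gives $p_i(0)p_i(t)\ge p_i(0)^2$, and hence $Q^*(t)\ge1$. ∎

*Proof of Theorem 3.3.* For $m\ge2$ define
$$\tilde Q(r)=\int_0^1Q^*\Big(\frac{r-1-u}{m-1}\Big)\,du .$$
This is a polynomial of degree less than $k$. It is nonnegative on $[m]$, with $\tilde Q(1)\ge1$ and $\sum_{r=2}^m\tilde Q(r)=(m-1)/C_k$.

Let $R$ attain (1), so that $\Pr(R=1)=P_m$. Matching moments gives
$$P_m\tilde Q(1)\le\mathbb E\tilde Q(R)=\frac1m\Big(\tilde Q(1)+\frac{m-1}{C_k}\Big).$$
Dividing by $\tilde Q(1)\ge1$ yields
$$P_m\le\frac1m\Big(1+\frac{m-1}{C_k}\Big).\tag{10}$$
This also holds for $m=1$. Since $A_m=1/m$, inequality (10) says exactly that $\rho=C_k/(C_k-1)$ and $c=1/(C_k-1)$ form an admissible pair. This proves the lower bound on $\Psi$.

For the limit, rescale $Q_m$ by $t=(r-1)/(m-1)$. It is nonnegative on a grid that becomes dense in $[0,1]$, and its grid average is at most one. On the finite-dimensional space of polynomials of degree less than $k$, the grid average of $|Q|$ converges to $\int_0^1|Q|$ uniformly on the unit sphere. So the rescaled polynomials are bounded.

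Every limit point $Q$ is nonnegative on $[0,1]$ and has $Q(0)\ge1$. Lemma A.4 gives $\liminf P_m\ge1/C_k$. Together with (10), this shows $P_m\to1/C_k$. Mixing the types $1$ and $n$ in (3) gives
$$0\le\Psi(\theta)\le\Big(\frac{\theta-P_n}{1-P_n}\Big)_++\frac1n ,$$
and the limit follows. ∎

### A.4 Proof of Proposition 3.4

The single-slot claim follows from Theorem 3.3, and the supremum is approached at $\theta=1/C_k$. For general multipliers, (3) gives $\max_\theta(\theta-\Psi(\theta))=\max_m(P_m-A_m)$.

*Upper bound.* Every $\alpha$ is a convex combination of the vectors $\mathbf 1\{r\le K\}$. It therefore suffices to show $\Pr(R\le K)-K/m=O(1/k)$ for all $K\le m$ and all $R$ allowed in (1).

Subtract from $R$ an independent uniform variable on $(0,1)$. The result has the first $k-1$ moments of the uniform law on $[0,m]$. It is at most $K$ exactly when $R\le K$.

Let $j=\lfloor(k-1)/2\rfloor$, and rescale the interval to $[-1,1]$. By the Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965, §2.5), the two distribution functions differ at $t$ by at most
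$$\min\Big\{\tfrac12\int_{-1}^1X^2:\ \deg X\le j,\ X(t)=1\Big\}.$$
The uniform density is at most $\pi/2$ times the arcsine density. At $t=\cos\phi$, the minimum is therefore at most $(\pi/2)/(1+2\sum_{i=1}^j\cos^2i\phi)$. This is $O(1/k)$, because $\cos^2i\phi+\cos^22i\phi\ge7/16$ for every $i$.

*Lower bound.* Take $n=m=2k$. The program (1) has $k$ equality constraints, so some feasible law has at most $k$ atoms. One of them has mass at least $1/k$. At that atom, the function $K\mapsto\Pr(R\le K)-K/m$ jumps by at least $1/(2k)$. Its absolute value is thus at least $1/(4k)$ for some $1\le K<m$.

If the value there is negative, replace $R$ by $m+1-R$ and $K$ by $m-K$. With $K$ identical slots we obtain $P_m-A_m\ge1/(4k)$. ∎

### A.5 Proof of Proposition 3.5

We use a divided difference, as in dual polynomials for the OR function (Špalek, 2008). For a large integer $L$, take the $k+2$ nodes $0,1,L,2L,\dots,kL$. Give node $v$ the weight $\prod_{v'\ne v}(v-v')^{-1}$. These weights annihilate all polynomials of degree at most $k$.

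The weights at $0$ and $1$ have opposite signs and absolute value $(1+o(1))/(k!L^k)$. All other weights are $O(L^{-k-1})$. Normalize the positive and negative parts. For large $L$ this gives laws $\nu^*$ and $\nu$ with the same first $k$ moments, such that $\nu^*(0)\ge1-\epsilon/2$ and $\nu(0)=0$. Replace $\nu$ by $(1-\epsilon/2)\nu+(\epsilon/2)\nu^*$, so that its support contains that of $\nu^*$.

Take $N'$ equally likely auctions with distinct features, $n=kL+1$ ads, unit bids and one clicked ad. Every model predicts $1/2$ on the clicked ad, $1$ on a uniformly random set of $v$ other ads, and $0$ elsewhere. The planted model draws $v$ from $\nu^*$ and the decoys draw it from $\nu$, independently across auctions.

The probability of any pattern of predictions on at most $k$ ads is a polynomial in $v$ of degree at most $k$. So the marginals agree, and Lemma A.3 applies. With ties broken in favor of decoys, the oracle returns only decoys with probability at least $1-\epsilon/2$.

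A model shows the clicked ad exactly when $v=0$. Let $N'\to\infty$ with $M$ fixed. With probability tending to one, the planted model has welfare at least $1-\epsilon$ and all decoys have welfare at most $\epsilon$. Averaging over the construction gives the required instance. ∎

### A.6 Proof of Corollary 4.3

Take $k=\lceil2\sqrt{1+1/\eta}\,\rceil$, so that $C_k/(C_k-1)\le1+\eta$. There are at most $k(dB)^k$ distinct sub-auctions. Let $\mathcal G$ be the class of all rules, so that $\log|\mathcal G|\le k(dB)^k\log k$.

(a) The oracle for $\mathcal G$ picks an ad of largest total weight in each sub-auction separately, which takes polynomial time. Apply Theorem 3.1 and inequality (4) with $\epsilon/3$ in place of $\epsilon$.

(b) The winning probabilities of mixtures of rules form a product of simplices, one for each sub-auction. Projection onto this set takes time polynomial in its dimension. In round $t$, run $q^{z_t}$ with $\delta=T^{-1/2}$ and the admissible pair from Appendix A.3. Update $z_t$ by follow-the-regularized-leader on the reward (7).

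The dimension, the norms of the points and the norms of the reward vectors are all $(ndB)^{O(k)}$. The regret is therefore $(ndB)^{O(k)}\sqrt T$. The inequalities (8) hold for every individual auction. Summing them over the rounds proves the claim. ∎
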